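# EFFICIENT INFERENCE FOR FLOW-DISENTANGLED FEATURE IMPORTANCE WITHOUT ORTHOGONALITY AND BELOW THE $n^{-1/4}$ RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-disentangled feature importance (FDFI) scores correlated features after a flow matching map has made them independent. Its existing efficiency theorem assumes that the score is Neyman orthogonal to the map and that the velocity field is learned at rate $o(n^{-1/4})$. We show that, for strictly convex losses, orthogonality forces the score to be zero, so that theorem gives no normal limit for squared error or cross-entropy. We then remove the assumption. We derive the efficient influence function in closed form and correct any Lipschitz learned flow so that its bias is of second order. The corrected estimator is efficient for every ratio of labeled to unlabeled data, and its rate condition is sharp for black-box learners. Finally, in a Hölder model for the features, we obtain efficiency where no learner reaches the rate $n^{-1/4}$. Smoothness $s>\max(0,d/4-1)$ suffices in every dimension $d$, and for $d\ge24$ the threshold is exactly $d/4-2$.

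## 1 INTRODUCTION

Importance measures based on deleting or conditionally resampling a feature give little credit to signal that several features share (Verdinelli & Wasserman, 2024). Du et al. (2025) address this by transporting the features to independent latent coordinates before scoring them. Chen, Guo & Du (2026), abbreviated CGD below, learn the transport by flow matching (Lipman et al., 2023) and allow general losses.

The main result of CGD, their Theorem 3.1, asserts that the plug-in estimator of the latent score is efficient, with the influence function it would have if the map were known. Two hypotheses limit this result. First, it assumes that the score has zero derivative with respect to the map. Second, it needs a velocity rate of $o_{\mathbb P}(n^{-1/4})$, which is demanding in high dimension. This paper removes the first hypothesis and studies how far the second can be weakened.

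### 1.1 SUMMARY OF CONTRIBUTIONS

**Efficiency without orthogonality.** For strictly convex losses, orthogonality holds only at the null (Proposition 2.1). We identify the missing term of the influence function and construct an estimator attaining the efficiency bound (Theorem 3.2). For Bayes predictors under squared error or cross-entropy, the rate condition of CGD suffices. In general one outcome regression is also needed. We assume no Donsker condition, linear expansion of the learner, or consistency of its Jacobian.

**A sharp condition for black-box learners.** The bias bound is matched by a lower bound. For $d\ge9$, the rate $o(n^{-1/4})$ cannot be relaxed even to $O(n^{-1/4})$ (Theorem 3.3).

**Efficiency at slower rates.** Under Hölder smoothness, we obtain efficiency in models where the best possible velocity rate is slower than $n^{-1/6}$. We determine the smoothness threshold for $d\ge24$ (Theorem 3.4).

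### 1.2 RELATED WORK

**Inference with estimated transport maps.** Du et al. (2025) give influence functions for importance based on entropic, Bures–Wasserstein and Knothe–Rosenblatt transport. Kono (2026) expands functionals of optimal transport maps, with a quadratic remainder for smooth functionals, and obtains efficiency in dimensions two and three. These results do not cover the flow matching map. For that map, Mena et al. (2025) prove pointwise limit theorems for kernel estimators using the Alekseev–Gröbner formula, which we also use. Scarvelis & Solomon (2025) differentiate diffusion samples with respect to the training law. Dance et al. (2026) debias the flow matching objective against confounding. To our knowledge, efficient estimation of functionals of the flow matching coupling has not been established before.

**Bias correction and lower bounds.** Weighting a regression residual by a Riesz representer, with cross-fitting, is standard (Chernozhukov et al., 2018; 2022). Our use of unlabeled data follows Zhang et al. (2019), and the black-box minimax formulation is that of Balakrishnan et al. (2023). Quadratic corrections and random-sign lower bounds go back to Bickel & Ritov (1988) and Birgé & Massart (1995). Our jackknife is the one studied by Jiao & Han (2020) and Koltchinskii (2022). The new ingredient is Lemma 3.1, a second-order bound involving no derivative of the velocity error.

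## 2 PRELIMINARIES

### 2.1 LATENT FLOW-DISENTANGLED IMPORTANCE

Let $O=(X,Y)\sim\mathbb P$ take values in $\mathbb R^d\times\mathbb R$. Let $\xi\sim\gamma:=\mathcal N_d(0,I)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of $O$. We use the Gaussian source and the independent coupling, with time running from noise to data:
$$W_t=(1-t)\xi+tX\sim\rho_t,\qquad v_t(u)=\mathbb E[X-\xi\mid W_t=u].$$
Let $U_{t,t'}$ be the flow of $v$ from time $t$ to time $t'$. Put $S=U_{0,1}$, $T=S^{-1}$ and $Z=T(X)$. Fix a coordinate $j$, and let $z^\zeta$ be $z$ with its $j$th entry replaced by $\zeta$. For a fixed predictor $f$ and loss $\ell$, the latent score of CGD is
$$\phi(\mathbb P)=\mathbb P\omega,\qquad \omega(O)=\tfrac12\mathbb E_\zeta\big[\ell(Y,f(S(Z^\zeta)))-\ell(Y,f(X))\big].\tag{1}$$

Call a field $w$ *$K$-regular* if $w$ and $\nabla w$ are continuous on $(0,1)\times\mathbb R^d$, $\int_0^1|w_t(0)|dt<\infty$, and $\int_0^1\operatorname{Lip}(w_t)dt\le K$.

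**Assumption B1** (Model). *The functions $f$ and $\ell'(y,a):=\partial_a\ell(y,a)$ are $K$-Lipschitz. The law $\mathbb P$ lies in $\mathcal P_K$, the set of laws with $\mathbb E|X|^2\le K$, $\mathbb E|Y|^6\le K$ and $K$-regular velocity.*

The condition on $v$ follows from the hypotheses of CGD, because an $L_2$ limit of uniformly Lipschitz fields is Lipschitz. Squared error and cross-entropy on the logit scale satisfy the condition on $\ell$.

### 2.2 THE ORTHOGONALITY CONDITION

Let $\Phi(T')$ be the right side of (1), averaged under $\mathbb P$, with $T'$ and its inverse in place of $T$ and $S$. This is the mean of the plug-in estimator that uses the map $T'$. Assumption A4(iii) of CGD requires every Gateaux derivative of $\Phi$ to vanish at $T$.

**Proposition 2.1** (Orthogonality forces the null). *Assume B1, with $\ell(y,\cdot)$ strictly convex for every $y$. If A4(iii) holds, then $\omega=0$ almost surely and $\phi(\mathbb P)=0$.*

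The normal limit of CGD assumes both A4(iii) and $\phi\ne0$. For these losses the two assumptions are incompatible, even when $f$ is the Bayes predictor.

## 3 ADJOINT-CORRECTED FEATURE IMPORTANCE

### 3.1 A SECOND-ORDER CORRECTION

Let $r(x,a)=\mathbb E[\ell'(Y,a)\mid X=x]$ and $\Gamma(x,x')=\frac12\int_{f(x)}^{f(x')}r(x,a)da$. A point $u$ at time $t$ determines a feature vector and its resampled version:
$$A_t(u)=U_{t,1}(u),\qquad B_t(u,\zeta)=S\big(U_{t,0}(u)^\zeta\big).$$
With gradients taken in $u$, define
$$\alpha_t=\tfrac12\big\{r(B_t,f(A_t))\nabla(f\circ A_t)-r(A_t,f(B_t))\nabla(f\circ B_t)\big\},\tag{2}$$
$$\chi(X)=\int_0^1\mathbb E_{\xi,\zeta}\big[\alpha_t(W_t,\zeta)\cdot\{X-\xi-v_t(W_t)\}\big]dt,\qquad \kappa(X)=\mathbb E_\zeta\Gamma(X,B_1(X,\zeta)).\tag{3}$$
Then $\mathbb P\chi=0$ and $\kappa(X)=\mathbb E[\omega\mid X]$. The gradients in (2) are adjoint states of the ODE (Chen et al., 2018), so they require no further training.

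**Assumption B2** (Learners). *The estimate $\hat v$ is $K$-regular and $\hat r$ is $K$-Lipschitz.*

Hats denote quantities computed from $(\hat v,\hat r)$. The errors are
$$\mathcal E=\int_0^1\|\hat v_t-v_t\|_{L_2(\rho_t)}dt,\qquad \mathcal D=\Big\|\sup_a|\hat r(X,a)-r(X,a)|\Big\|_{L_2}.$$
By Cauchy–Schwarz, $\mathcal E$ is at most the error norm used by CGD. If $\ell'(y,a)$ is affine in $y$ with constant slope and $f$ is Bayes optimal, then $r$ is known and we can take $\mathcal D=0$. For example, $r(x,a)=2(a-f(x))$ for squared error, and $r(x,a)=\operatorname{expit}(a)-\operatorname{expit}(f(x))$ for cross-entropy.

**Lemma 3.1** (Dimension-free bias bound). *Under B1 and B2,*
$$|\mathbb P(\hat\omega+\hat\chi)-\phi(\mathbb P)|\le Ke^{2K}\mathcal E\mathcal D+\tfrac32K^2e^{3K}\mathcal E^2 .$$

### 3.2 STATISTICAL ESTIMATION AND INFERENCE

We observe $n$ labeled points and $m\ge0$ unlabeled points, all independent. Put $N=n+m$, and take $n,m$ even for simplicity. Halve both samples, and evaluate each half with nuisances trained on the other. Let $\mathbb P_n$ average over labeled points and $\mathbb P_N$ over all feature vectors. The estimator is
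$$\hat\phi=\mathbb P_n(\hat\omega-\hat\kappa)+\mathbb P_N(\hat\kappa+\hat\chi),\tag{4}$$
with each expectation over $(\xi,\zeta)$ replaced by $M$ fresh draws per observation. Put
$$\varphi_1=\omega-\kappa,\qquad\varphi_2=\kappa+\chi-\phi .$$

**Theorem 3.2** (Efficiency without orthogonality). *Assume B1 and B2, $M\to\infty$ and $n/N\to\pi_*\in[0,1]$. Suppose that in both folds $\mathcal E+\mathcal D=o_{\mathbb P}(1)$ and $\mathcal E(\mathcal E+\mathcal D)=o_{\mathbb P}(n^{-1/2})$.*

*(i) The expansion*
$$\hat\phi-\phi=\mathbb P_n\varphi_1+\mathbb P_N\varphi_2+o_{\mathbb P}(n^{-1/2})\tag{5}$$
*holds, uniformly over any subset of $\mathcal P_K$ on which the rate conditions hold uniformly. Hence $\sqrt n(\hat\phi-\phi)\xrightarrow{d}\mathcal N(0,V)$ with $V=\mathbb P\varphi_1^2+\pi_*\mathbb P\varphi_2^2$. The estimator $\mathbb P_n(\hat\omega-\hat\kappa)^2+(n/N)\mathbb V_N(\hat\kappa+\hat\chi)$ is consistent for $V$.*

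*(ii) In the nonparametric model $\bigcup_K\mathcal P_K$, the efficient influence function at $\mathbb P$ is $\omega-\phi+\chi$. The estimator (4) is regular, and no regular estimator has asymptotic variance below $V$.*

Wald intervals are therefore valid when $V>0$.

For an example, take $X\sim\gamma$, $f(x)=x_j$, squared error, and $Y=X_j+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,1)$. Then $\omega=(1+X_j^2)/2+X_j\varepsilon$ and $\chi=(X_j^2-1)/2$. The bound is $V=1+2\pi_*$, whereas the uncorrected influence function has variance $3/2$. Now let $\hat v$ be the velocity of $\mathcal N_d(0,(1+n^{-1/3})^2I)$. This learner meets the rate condition of CGD, but the plug-in bias exceeds $n^{-1/3}$, so plug-in coverage tends to zero.

### 3.3 SHARPNESS FOR BLACK-BOX LEARNERS

All lower bounds use the following *test problem*: $d\ge2$, squared error, $f(x)=x_1+x_2$ and $j=2$. The laws in their proofs have $\phi\ge1$, so the difficulty does not come from the null.

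Fix $\hat v$ to be the velocity of $\gamma$, and $\hat r(x,a)=2(a-f(x))$. For $K$ large, let $\mathcal N(\epsilon,\delta)$ consist of the laws in $\mathcal P_K$ with $\mathcal E\le\epsilon$ and $\mathcal D\le\delta$.

**Theorem 3.3** (Necessity of the rate condition). *Let $0<\epsilon_n=o(N^{-2/d})$ and $0\le\delta_n\le1$. There is $c_0>0$ such that*
$$\liminf_n\ \inf_{\tilde\phi}\ \sup_{\mathbb P\in\mathcal N(\epsilon_n,\delta_n)}\mathbb P\big\{|\tilde\phi-\phi|\ge c_0\epsilon_n(\epsilon_n+\delta_n)\big\}\ge\tfrac12 .$$
*Unless $\epsilon_n(\epsilon_n+\delta_n)=o(n^{-1/2})$, no estimator satisfies (5) uniformly over $\mathcal N(\epsilon_n,\delta_n)$.*

For $d\ge9$ and $m=O(n)$, this applies to $\epsilon_n\asymp n^{-1/4}$.

### 3.4 EFFICIENCY BELOW THE $n^{-1/4}$ RATE

Slower learners thus require more structure. When $r$ is known, $\phi=\mathbb E\Gamma(S(Z),S(Z^\zeta))$ depends only on the feature law.

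**Assumption B3** (Hölder model). *The function $r$ is known, and $f$ and $r$ have bounded derivatives of each order at least one. The density $q=d\mathbb P_X/d\gamma$ lies in the class $\mathcal Q_s$ defined by $q=1$ outside $I=[-1,1]^d$, $q\ge1/\Lambda$ and $\|q-1\|_{C^s}\le\Lambda$. Here $s>0$ and $\Lambda\ge2$.*

**Theorem 3.4** (Smoothness threshold). *Assume B1 and B3.*

*(i) Suppose that $s>d/4-1$, or that $d\ge24$ and $s>d/4-2$. There is an estimator, depending on $(s,\Lambda)$, such that uniformly over $\mathcal Q_s$,*
$$\tilde\phi-\phi=\mathbb P_N\varphi_I+o_{\mathbb P}(N^{-1/2}),\qquad \varphi_I=\mathbb 1_I\,\{\varphi_2-\mathbb E[\varphi_2\mid X\in I]\}.$$
*The function $\varphi_I$ is the efficient influence function of this model at its interior points.*

*(ii) In the test problem with $\mathbb E[Y\mid X]=f(X)$ and $N$ large, every estimator errs by at least $c_0N^{-4(s+1)/(4s+d)}$ with probability at least $1/4$ for some $q\in\mathcal Q_s$. Uniform root-$N$ estimation is therefore impossible when $s<d/4-2$.*

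*(iii) In the same setting, every $K$-regular learner has $\mathcal E\ge c_0N^{-(s+1)/(2s+d)}$ with probability at least $1/4$ for some $q\in\mathcal Q_s$.*

By (iii), the rate condition of CGD cannot hold uniformly unless $s>d/2-2$. Part (i) needs about half as much smoothness. For $d\ge24$ and $d/4-2<s<d/4-3/2$, it gives efficiency although the best velocity rate is slower than $N^{-1/6}$.

## 4 CONCLUSION

Learning the flow affects FDFI at first order, and an adjoint-weighted flow matching residual corrects this effect. The correction gives efficient inference under a sharp black-box condition, and further corrections reach the smoothness threshold in high dimension.

Several cases remain open. For $5\le d\le23$ our smoothness bounds differ by at most one derivative, and we do not treat $s=d/4-2$. The estimator of Theorem 3.4 assumes known tails and is not designed for fast computation. We do not cover discontinuous predictors or the Jacobian-weighted scores of the original features.

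## REFERENCES

- S. Balakrishnan, E. Kennedy, L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
- P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.
- L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- X. Chen, Y. Guo, J.-H. Du. Flow-disentangled feature importance. *ICLR*, 2026.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.
- V. Chernozhukov, W. Newey, R. Singh. Automatic debiased machine learning of causal and structural effects. *Econometrica*, 2022.
- H. Dance, J. Xi, P. Orbanz, B. Bloem-Reddy. Debiased counterfactual generation via flow matching from observations. arXiv:2605.07665, 2026.
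- J.-H. Du, K. Roeder, L. Wasserman. Disentangled feature importance. arXiv:2507.00260, 2025.
- J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.
- H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- G. Mena, A. Kuchibhotla, L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193, 2025.
- C. Scarvelis, J. Solomon. Sensitivity analysis for diffusion models. arXiv:2509.23092, 2025.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
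- I. Verdinelli, L. Wasserman. Decorrelated variable importance. *JMLR*, 2024.
- A. Zhang, L. Brown, T. Cai. Semi-supervised inference: general theory and estimation of means. *Ann. Statist.*, 2019.

# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Flow estimates and Proposition 2.1 |
| B | Lemma 3.1 and Theorem 3.2 |
| C | The score as a functional of the density |
| D | Theorem 3.3 and Theorem 3.4(ii)–(iii) |
| E | Theorem 3.4(i) |

**Notation.** The constants $C$ (large) and $c_0$ (small) may change between lines. They depend only on $K,d$ and, in Appendices C–E, on $s,\Lambda,f,r$ and a fixed integer $J$. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable and $\gamma(\psi)=\int\psi\,d\gamma$. Also $h_t=v_t-\hat v_t$, $L_t=\operatorname{Lip}(v_t)$ and $Z_t=U_{0,t}(Z)$.

## A PROPERTIES OF THE FLOW

### A.1 PERTURBATION ESTIMATES

**Lemma A.1.** *Under B1 and B2, $Z_t\sim\rho_t$ and*
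$$\frac d{dt}\hat U_{t,t'}(Z_t)=\nabla\hat U_{t,t'}(Z_t)\,h_t(Z_t).\tag{6}$$
*Moreover, at $(Z_t,\zeta)$ we have $\|\hat A_t-A_t\|_2\le e^K\mathcal E$ and $\|\hat B_t-B_t\|_2\le2e^{2K}\mathcal E$.*

*Proof.* The flow maps of a $K$-regular field are $e^K$-Lipschitz $C^1$ diffeomorphisms. They satisfy $\partial_tU_{t,t'}+\nabla U_{t,t'}v_t=0$. For a test function $\psi$, it follows that
$$\frac d{dt}\mathbb E\psi(U_{t,0}(W_t))=\mathbb E\big[\nabla(\psi\circ U_{t,0})(W_t)\cdot\{X-\xi-v_t(W_t)\}\big]=0 .$$
Thus $U_{t,0}$ pushes $\rho_t$ to $\gamma$, and $Z_t\sim\rho_t$.

The transport equation for $\hat U$ gives (6), the Alekseev–Gröbner identity. Integrating it yields $\|\hat U_{t,t'}(Z_t)-Z_{t'}\|_2\le e^K\mathcal E$. Finally,
$$|\hat B_t-B_t|\le e^K|\hat U_{t,0}(Z_t)-Z|+|(\hat S-S)(Z^\zeta)|,$$
and $Z^\zeta\sim\gamma$. ∎

### A.2 PROOF OF PROPOSITION 2.1

For $\psi\in C_c^\infty$ and small $\tau$, let $\Theta_\tau(z)=z+\tau\psi(z)e_j$ and $T_\tau=\Theta_\tau\circ T$. Resampling erases the perturbation, so $T_\tau^{-1}(T_\tau(X)^\zeta)=S(\Theta_\tau^{-1}(Z^\zeta))$. Put
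$$R(z_{-j},a)=\mathbb E[\ell(Y,a)-\ell(Y,0)\mid Z_{-j}=z_{-j}],\qquad F(z)=R(z_{-j},f(S(z))).$$
Then $2\Phi(T_\tau)=\mathbb EF(\Theta_\tau^{-1}(Z))+\text{const}$. On compact sets, $F$ is Lipschitz in $z_j$ with a constant integrable in $z_{-j}$. By dominated convergence, the derivative at $\tau=0$ is $-\mathbb E[\psi(Z)\partial_jF(Z)]$.

If this vanishes for all $\psi$, then for almost every $z_{-j}$ the function $R(z_{-j},\cdot)$ is constant on the interval $\{f(S(z)):z_j\in\mathbb R\}$. That function is strictly convex, so the interval is a point. Hence $f(S(Z^\zeta))=f(X)$ almost surely. ∎

## B SEMIPARAMETRIC THEORY

### B.1 PROOF OF LEMMA 3.1

Put $X'=S(Z^\zeta)$, $\hat A(t)=\hat A_t(Z_t)$, $\hat B(t)=\hat B_t(Z_t,\zeta)$ and $R(x,a)=\int_0^a\hat r(x,b)db$. Note that $A_t(Z_t)=X$ and $B_t(Z_t,\zeta)=X'$ for all $t$.

**Part 1: The plug-in error.** By definition,
$$2(\phi-\mathbb P\hat\omega)=\mathbb E\int_{f(\hat B(1))}^{f(X')}r(X,a)\,da .$$
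By Lemma A.1, replacing $r$ with $\hat r$ changes this by at most $2Ke^{2K}\mathcal E\mathcal D$. Now add and subtract $R(X,f(\hat B(0)))$, where $\hat B(0)=\hat S(Z^\zeta)$. The pair $(Z,Z^\zeta)$ is exchangeable, and swapping its entries in the first difference gives
$$\mathbb E\big[R(X',f(\hat A(1)))-R(X',f(\hat A(0)))\big]-\mathbb E\big[R(X,f(\hat B(1)))-R(X,f(\hat B(0)))\big].$$
By (6), this equals
$$\int_0^1\mathbb E\Big[\big\{\hat r(X',f(\hat A(t)))\nabla(f\circ\hat A_t)-\hat r(X,f(\hat B(t)))\nabla(f\circ\hat B_t)\big\}\cdot h_t\Big]dt,\tag{7}$$
with gradients and $h_t$ evaluated at $Z_t$. The chain rule applies to the Lipschitz function $f$ almost everywhere, because $\hat A(t)$ and $\hat B(t)$ have densities.

**Part 2: The correction.** Conditioning on $W_t$ turns the residual in $\hat\chi$ into $h_t(W_t)$. Since $W_t$ and $Z_t$ have the same law, $2\mathbb P\hat\chi$ equals (7) with the first arguments $X'$ and $X$ of $\hat r$ replaced by $\hat B(t)$ and $\hat A(t)$.

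The gradients in the two expressions are identical, and they are bounded by $Ke^K$ and $Ke^{2K}$. By Lemma A.1 and Cauchy–Schwarz, the expressions differ by at most
$$K\big(2e^{2K}\mathcal E\cdot Ke^K+e^K\mathcal E\cdot Ke^{2K}\big)\int_0^1\|h_t(Z_t)\|_2dt=3K^2e^{3K}\mathcal E^2 .$$
Adding the two errors and dividing by two proves the lemma. ∎

### B.2 STABILITY OF THE INFLUENCE FUNCTION

The gradients in $\hat\alpha$ need not converge. Averaging over $\xi$ compensates for this.

**Lemma B.1.** *Assume B1, B2 and $\mathcal E+\mathcal D\le K$. Then*
$$\|\hat\omega-\omega\|_2+\|\hat\kappa-\kappa\|_2+\|\hat\chi-\chi\|_2\le C(\mathcal E+\mathcal D)^{1/3}.$$
*All six functions, and their versions based on one draw of $(\xi,\zeta)$, have $L_4$ norm at most $C$.*

*Proof.* **Part 1: Moments.** The vector $X$ is a Lipschitz image of a Gaussian, so each of its moments is bounded. Hence $\|\psi(W_t,\zeta)\|_p\le C_p(\|\psi(W_t,\zeta)\|_2+\operatorname{Lip}\psi)$ for Lipschitz $\psi$. This bounds every moment of $A_t,B_t,\hat A_t,\hat B_t,\hat\alpha_t$, and gives $\int_0^1\|h_t\|_pdt\le C_p$.

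By Jensen's inequality, the residual $\varepsilon_t=X-\xi-v_t(W_t)$ has bounded moments of every order. Also $|r(x,a)|\le C(1+|a|+\mathbb E[|Y|\mid X=x])$, so $\|\alpha_t\|_6\le C$. The $L_4$ bounds follow from the Hölder and Minkowski inequalities.

We repeatedly use
$$\|FG\|_2\le\|F\|_2^{1/2}\|F\|_6^{1/2}\|G\|_6.\tag{8}$$
Write $\omega$ and $\kappa$ as integrals of $\ell'$ and $r$ from $f(X)$ to $f(B_1)$. Then (8) and Lemma A.1 bound the first two differences by $C(\mathcal E+\mathcal D)^{1/2}$.

**Part 2: The correction term.** We have
$$\hat\chi-\chi=\int_0^1\mathbb E_{\xi,\zeta}\big[\hat\alpha_t\cdot h_t+(\hat\alpha_t-\alpha_t)\cdot\varepsilon_t\big]dt .$$
By (8) and Cauchy–Schwarz in $t$, the first term has norm at most $C\mathcal E^{1/2}$.

Each of the two terms of $\hat\alpha_t-\alpha_t$ has the form $(\hat w-w)\nabla F+\hat w\nabla(\hat F-F)$. Here $F$ is $f\circ A_t$ or $f\circ B_t$, and $w$ is its coefficient in (2). Both $A_t$ and $B_t$ have law $\mathbb P_X$, so $\|\hat w-w\|_2\le C(\mathcal E+\mathcal D)$. The first piece therefore contributes at most $C(\mathcal E+\mathcal D)^{1/2}$.

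For the second piece, Gaussian integration by parts gives
$$\mathbb E_\xi\big[\nabla(\hat F-F)\cdot\hat w\varepsilon_t\big]=\frac1{1-t}\mathbb E_\xi\big[(\hat F-F)\{\xi\cdot\hat w\varepsilon_t-\operatorname{div}_\xi(\hat w\varepsilon_t)\}\big].$$
The braces have $L_6$ norm at most $C(1+(1-t)L_t)$. The left side also has $L_2$ norm at most $C$. By (8), its norm is at most $C\min\{1,\mathcal E^{1/2}((1-t)^{-1}+L_t)\}$. This integrates to at most $C\mathcal E^{1/2}(1+|\log\mathcal E|)\le C\mathcal E^{1/3}$. ∎

### B.3 PROOF OF THEOREM 3.2

**Part 1: Asymptotic linearity.** Condition on one training half. Consider the contribution of the other half to $\hat\phi-\phi-\mathbb P_n\varphi_1-\mathbb P_N\varphi_2$. Its mean is $\frac12\{\mathbb P(\hat\omega+\hat\chi)-\phi\}$, which Lemma 3.1 bounds by $C\mathcal E(\mathcal E+\mathcal D)$. By Lemma B.1, its variance is at most $Cn^{-1}\{(\mathcal E+\mathcal D)^{2/3}+M^{-1}\}$. Chebyshev's inequality gives (5), uniformly.

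Since $\mathbb E[\varphi_1\mid X]=0$, the two averages in (5) are uncorrelated, and the central limit theorem gives variance $V$. Lemma B.1 and the law of large numbers give consistency of the variance estimator.

**Part 2: Submodels.** Take a bounded $g_1$ with $\mathbb E[g_1\mid X]=0$, and a bounded Lipschitz $g_2(X)$ with mean zero. The sums $g_1+g_2$ are dense among mean-zero functions in $L_2(\mathbb P)$. Let
$$d\mathbb P_\theta=(1+\theta_1g_1)(1+\theta_2g_2)\,d\mathbb P .$$
We check that $\mathbb P_\theta\in\mathcal P_{K'}$ for a fixed $K'$ and small $\theta$. Constants here may depend on $g_1,g_2$.

Let $\nu_u$ be the law of $X$ given $W_t=u$. Differentiating Bayes' formula gives
$$\nabla v_t(u)=\frac{t}{(1-t)^3}\operatorname{Cov}(\nu_u)-\frac{I_d}{1-t}.\tag{9}$$
Thus $\|\operatorname{Cov}(\nu_u)\|\le\tau_t^2:=(1-t)^2\{1+(1-t)L_t\}/t$ for every $u$. Every exponential tilt of $\nu_u$ is another $\nu_{u'}$, so its log-Laplace transform has Hessian at most $\tau_t^2I_d$. Hence $\nu_u$ is sub-Gaussian, with third absolute central moment at most $C\tau_t^3$.

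Under $\mathbb P_\theta$ this conditional law becomes $(1+\tilde g)\nu_u$, where
$$\tilde g=\frac{\theta_2(g_2-\nu_ug_2)}{1+\theta_2\nu_ug_2},\qquad|\tilde g(x)|\le C|\theta|\min\{1,|x-\mathbb E_{\nu_u}X|+\tau_t\}.$$
Its covariance changes by at most $C|\theta|\tau_t^2\min(1,\tau_t)$. By (9), $L_t$ increases by at most
$$C|\theta|\{(1-t)^{-1}+L_t\}\min(1,\tau_t)\le C|\theta|(1+L_t).$$
This is integrable, as required.

**Part 3: The derivative.** The function $r$ has a Lipschitz version, being a limit of $K$-Lipschitz functions in the norm defining $\mathcal D$. We may therefore apply Lemma 3.1 with true law $\mathbb P_\theta$ and with $(v,r)$ as the estimates. The differences are
$$v^\theta_t-v_t=\mathbb E[\tilde g\,(X-\xi)\mid W_t],\qquad r_\theta-r=\theta_1\mathbb E[g_1\{\ell'(Y,a)-\ell'(0,a)\}\mid X].$$
Both errors are $O(|\theta|)$. Hence
$$\phi(\mathbb P_\theta)=\mathbb P_\theta(\omega+\chi)+O(|\theta|^2)=\phi(\mathbb P)+\theta_1\mathbb P(\varphi_1g_1)+\theta_2\mathbb P(\varphi_2g_2)+O(|\theta|^2).$$
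The scores are dense, so $\varphi_1+\varphi_2$ is the efficient influence function.

**Part 4: The bound.** At $\theta=(n^{-1/2},N^{-1/2})$, the log-likelihood ratio of the two samples is
$$\sqrt n\,\mathbb P_ng_1+\sqrt N\,\mathbb P_Ng_2-\tfrac12\mathbb P(g_1^2+g_2^2)+o_{\mathbb P}(1).$$
Also $\sqrt n\{\phi(\mathbb P_\theta)-\phi(\mathbb P)\}\to\mathbb P(\varphi_1g_1)+\sqrt{\pi_*}\,\mathbb P(\varphi_2g_2)$, a linear functional of squared norm $V$.

In a locally asymptotically normal experiment with such a derivative, the limit law of every regular estimator has $\mathcal N(0,V)$ as a convolution factor (van der Vaart & Wellner, 1996, Theorem 3.11.2). Regularity of $\hat\phi$ follows from (5) and Le Cam's third lemma. ∎

## C THE SCORE AS A FUNCTIONAL OF THE DENSITY

### C.1 HEAT-FLOW FORM AND TWO NORMS

Let $\mathbb P_X\propto q\gamma$ with $1/C\le q\le C$; we do not require $\gamma(q)=1$. Let $H_\sigma$ denote convolution with $\mathcal N_d(0,\sigma^2I_d)$. Put $\varsigma_t=\{t^2+(1-t)^2\}^{1/2}$, $c=c_t=t/\varsigma_t$ and $\sigma=(1-c^2)^{1/2}$.

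The density of $W_t/\varsigma_t$ relative to $\gamma$ is $H_\sigma q(c\,\cdot)/\gamma(q)$. Tweedie's formula $v_t(u)=\{u+(1-t)\nabla\log\rho_t(u)\}/t$ then gives
$$v_t(u)=\frac{\dot\varsigma_t}{\varsigma_t}u+\varsigma_t\dot c_t\,\beta^q_{c_t}(u/\varsigma_t),\qquad\beta_c^q(z)=(\nabla\log H_\sigma q)(cz).\tag{10}$$
Thus $S=S_q$ is the time-one map of $dz/dc=\beta_c^q(z)$, the flow of Kim & Milman (2012). Call $q$ *admissible* if also $\int_0^1\operatorname{Lip}(\beta^q_c)dc\le C$. Its velocity is then $(C+\log2)$-regular.

For $k\ge1$ write $\bar\sigma=\max(\sigma,1/k)$, and define a weak and a strong norm:
$$|\Delta|_-=\int_0^1\big\|(|\nabla H_\sigma\Delta|+\sigma^{-1}|H_\sigma\Delta|)(c\,\cdot)\big\|_{L_2(\gamma)}dc,$$
$$\|\Delta\|_{(k)}=\max_{0\le p\le J+4}\ \sup_{0<\sigma\le1}k^2\bar\sigma^{p+2}\|\nabla^pH_\sigma\Delta\|_\infty .$$
Since $\sigma^2\ge1-c$, we have
$$\int_0^1\frac{dc}{\sigma^p}\le C_p\ \ (p<2),\qquad\int_0^1\frac{dc}{\bar\sigma^p}\le C_pk^{p-2}\ \ (p>2),\qquad\int_0^1\frac{dc}{\sigma(k\bar\sigma)^2}\le\frac Ck.\tag{11}$$
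Differentiating the Gaussian kernel and applying Cauchy–Schwarz gives
$$\|(\nabla^pH_\sigma\Delta)(c\,\cdot)\|_{L_2(\gamma)}\le C\sigma^{-p}\|\Delta\|_{L_2(\gamma)}.\tag{12}$$
Consequently, for $l\le k$,
$$|\Delta|_-\le C\|\Delta\|_{L_2(\gamma)},\qquad|\Delta|_-\le\frac Ck\|\Delta\|_{(k)},\qquad\|\Delta\|_\infty\le\|\Delta\|_{(k)}\le\frac{k^2}{l^2}\|\Delta\|_{(l)}.\tag{13}$$
By (10) and $|\nabla H_\sigma q|\le C/\sigma$, the error between the velocities of $q$ and $q'$ satisfies $\mathcal E\le C|q-q'|_-$.

### C.2 DERIVATIVES OF THE SCORE

Assume B3. Let $\Psi(q)=\mathbb E\Gamma(S_q(Z),S_q(Z^\zeta))$, and let $\varphi_q$ be the corresponding $\varphi_2$. Put $D\Psi(q)[\Delta]=\gamma(\varphi_q\Delta)/\gamma(q)$.

Let $s_0=\min(s,1/2)$. Call $\theta$ a *$k$-base* if $1/C\le\theta\le C$ and
$$\|\nabla^pH_\sigma\theta\|_\infty\le C\bar\sigma^{-p}\{\bar\sigma^{s_0}+(k\bar\sigma)^{-2}\},\qquad1\le p\le J+4 .$$
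Adding a function of small $\|\cdot\|_{(k)}$ norm preserves this property, up to the constant. Every $q\in\mathcal Q_s$ is admissible, because $\|\nabla^pH_\sigma q\|_\infty\le C\sigma^{s_0-p}$ for $p\ge1$.

**Lemma C.1.** *(a) For admissible $q,q'$ and $\Delta=q-q'$,*
$$|\Psi(q)-\Psi(q')-D\Psi(q')[\Delta]|\le C|\Delta|_-^2,\qquad\|\varphi_q-\varphi_{q'}\|_{L_2(\gamma)}\le C|\Delta|_-^{1/3}.$$

*(b) A $k$-base $\theta$ is admissible. Near $\theta$, the functional $\Psi$ is $C^{J+2}$ along any finite set of directions of finite strong norm. For $1\le i\le J+2$,*
$$|D^i\Psi(\theta)[\Delta_1,\dots,\Delta_i]|\le C\prod_b\|\Delta_b\|_{(k)},\qquad|D^2\Psi(\theta)[\Delta_1,\Delta_2]|\le C|\Delta_1|_-|\Delta_2|_- .$$
*Moreover, $|\nabla^p\varphi_\theta|\le Ck^p$ on $[-2,2]^d$ for $p\le J$.*

*Proof.* **Part (a).** Apply Lemmas 3.1 and B.1 with $\hat r=r$ and with $\hat v$ the velocity of $q'$. Since $\gamma(\varphi_{q'}q')=0$, they give both claims, except that the linear term is $\gamma(\varphi_{q'}\Delta)/\gamma(q)$.

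Lemma A.1 gives $|\Psi(q)-\Psi(q')|\le C|\Delta|_-$, and therefore $|\gamma(\varphi_{q'}\Delta)|\le C|\Delta|_-$. Also $|\gamma(\Delta)|\le|\Delta|_-$. Changing the denominator to $\gamma(q')$ thus costs $O(|\Delta|_-^2)$.

**Part (b).** Take directions of unit strong norm and small $\tau$. Consider the rescaled field
$$(y,\tau)\mapsto k\,\beta_c^{\theta+\sum_b\tau_b\Delta_b}(y/k).$$
Take $p$ derivatives in $y$ and $i$ in $\tau$, where $1\le p+i\le J+2$. The quotient rule gives $k^{1-p}$ times a sum of products of total spatial order $p+1$, with denominators bounded below. If $i\ge1$, every product has a factor from some $\Delta_b$. The derivative is therefore bounded by
$$Ck^{1-p}\bar\sigma^{-p-1}\{\mathbb 1_{\{i=0\}}\bar\sigma^{s_0}+(k\bar\sigma)^{-2}\}\le C(\bar\sigma^{s_0-2}+k^{-1}\bar\sigma^{-3}).$$
By (11), this has bounded integral in $c$. In particular, $\theta$ is admissible.

Treat $\tau$ as a state variable with zero velocity. The variational equations and Grönwall's inequality bound all derivatives of orders $1,\dots,J+2$ of the rescaled flow. Hence the $\tau$-derivatives of $S$ are bounded. Since $\Gamma$ and its derivatives grow at most quadratically, we may differentiate under the expectation, which gives the first bound. The second follows from (a), applied to $\theta+\tau\Delta$ as $\tau\to0$, and polarization.

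Undoing the rescaling gives $\|\nabla^pU_{t,t'}\|_\infty+\int_0^1\|\nabla^pv_t\|_\infty dt\le Ck^{p-1}$ for $1\le p\le J+1$. Thus $|\nabla^p\alpha_t(u,\zeta)|\le Ck^p(1+|u|+|\zeta|)$ for $p\le J$. Differentiating (3) in $X$ gives the last claim. ∎

## D LOWER BOUNDS

**Part 1: Construction.** Partition $[0,1]^d$ into $k^d$ cubes with centers $x^{(i)}$. Fix a nonzero $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ that is odd in its first coordinate. For signs $\lambda_i$ and small $a>0$, put
$$w(x)=\frac a{k^2}e^{x_1^2/2}\sum_i\lambda_i\psi\big(k(\tilde x-x^{(i)})\big),\qquad\tilde x=(x_1,|x_2|,x_3,\dots,x_d),$$
$$g=x\cdot\nabla w-\operatorname{div}\nabla w,\qquad b=(k/a)\,\partial_1w .$$
Then $|b|\le C$ and $\operatorname{Lip}(b)\le Ck$. For large $k$, each cell contributes at least $c_0k^{-d}$ to $\gamma(b^2)$.

We have $\|\nabla^pg\|_\infty\le Cak^p$. Moving all derivatives onto the Gaussian kernel also gives $\|\nabla^pH_\sigma g\|_\infty\le Cak^{-2}\sigma^{-p-2}$. Hence $\|g\|_{(k)}\le Ca$.

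Integration by parts shows that each cell contributes zero to $\gamma(g)$. It also gives $\gamma(x_2^2g)=\gamma((2x_2^2-2)w)=0$, because $we^{-x_1^2/2}$ integrates to zero in $x_1$.

Under $\mathbb P_0$, let $X\sim\gamma$ and $Y=f(X)+\varepsilon$ with an independent random sign $\varepsilon$. Then $\phi(\mathbb P_0)=1$. For small $\delta'\ge0$, define
$$d\mathbb P_\lambda/d\mathbb P_0=1+g(X)+\delta'\varepsilon b(X).$$
The feature density is $q=1+g$, and the regression function is $\mu=f+\delta'b/q$.

**Part 2: The map.** By (10), (11) and $\|g\|_{(k)}\le Ca$,
$$\int\|\beta_c^q\|_\infty dc\le\frac{Ca}k,\qquad\int\operatorname{Lip}(\beta_c^q)dc\le Ca,\qquad\int\|\beta^q_c-(\nabla H_\sigma g)(c\,\cdot)\|_\infty dc\le\frac{Ca^2}k .$$
In particular, $\mathbb P_\lambda\in\mathcal N(Ca/k,C\delta')$.

Let $Q_cw(z)=H_\sigma w(cz)$. The Ornstein–Uhlenbeck equation reads $Q_cg=c\,\partial_cQ_cw$. Taking gradients and integrating gives $\int_0^1(\nabla H_\sigma g)(cz)dc=\nabla w(z)$. Therefore, uniformly in $z$,
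$$S_q(z)=z+\nabla w(z)+O(a^2/k).\tag{14}$$

**Part 3: Separation.** For squared error, exchangeability gives $\phi=\mathbb E\operatorname{Cov}(\mu\circ S,f\circ S\mid Z_{-2})$. Since $q$ is even in $x_2$, the component $S_2$ is odd in $z_2$, while $S_1$ and $(b/q)\circ S$ are even. Also $\mathbb EX_2^2=1$. Hence
$$\phi(\mathbb P_\lambda)=1+\mathbb E\mathbb V(S_1\mid Z_{-2})+\delta'\,\mathbb E\operatorname{Cov}((b/q)\circ S,S_1\mid Z_{-2}).$$
By (14), $S_1=z_1+(a/k)\{b+O(a)\}$ and $(b/q)\circ S=b+O(a)$.

The function $b$ vanishes for $|z_2|>1$, so Cauchy–Schwarz gives $\mathbb E\mathbb V(b\mid Z_{-2})\ge\Pr(|Z_2|>1)\gamma(b^2)\ge c_0$. For small $a$ and every $\lambda$, it follows that
$$\phi(\mathbb P_\lambda)-\phi(\mathbb P_0)\ge c_0\frac ak\Big(\frac ak+\delta'\Big).\tag{15}$$

**Part 4: Indistinguishability.** We may give the statistician all $N$ labels. The likelihood ratios of $\mathbb P_\lambda$ and $\mathbb P_{\lambda'}$ have inner product $1+\sum_i\lambda_i\lambda_i'\nu_i$ in $L_2(\mathbb P_0)$, with $0\le\nu_i\le C(a^2+\delta'^2)k^{-d}$. The uniform mixture of the $\mathbb P_\lambda^N$ therefore satisfies, relative to $\mathbb P_0^N$,
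$$1+\chi^2\le\prod_i\cosh(N\nu_i)\le\exp\{CN^2(a^2+\delta'^2)^2k^{-d}\}.\tag{16}$$

**Part 5: Proof of Theorem 3.3.** Take $a$ small and fixed, $k\asymp1/\epsilon_n$ and $\delta'=c_0\delta_n$, so that all the laws lie in $\mathcal N(\epsilon_n,\delta_n)$. By (16), the total variation distance between the mixture and $\mathbb P_0^N$ tends to zero. Together with (15), this proves the first claim.

Suppose that along a subsequence the gap in (15) exceeds $2\tau/\sqrt n$ for some $\tau>0$, and that $\tilde\phi$ satisfies (5) uniformly. The influence functions have bounded fourth moments. Hence every subsequential limit of $\sqrt n(\tilde\phi-\phi)$, along any sequence of these laws, is centered normal with variance at most $C$. The test $\tilde\phi>1+\tau/\sqrt n$ then has both error probabilities at most $1/2-c$ for some $c>0$ and all large $n$. This contradicts the vanishing total variation distance.

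**Part 6: Proof of Theorem 3.4(ii)–(iii).** Take $\delta'=0$ and $a=a_0k^{-s}$ with $a_0$ small, so that $q\in\mathcal Q_s$. For $k\asymp N^{2/(4s+d)}$, (16) bounds the total variation distance by $1/2$. The gap in (15) is of order $k^{-2(s+1)}$, which proves (ii).

For (iii), take $k\asymp N^{1/(2s+d)}$. The Varshamov–Gilbert lemma gives $e^{k^d/8}$ sign vectors at mutual Hamming distance at least $k^d/4$. By (14), their maps are $c_0a/k$ apart in $L_2(\gamma)$. Also $\operatorname{KL}(\mathbb P_\lambda^N\|\mathbb P_0^N)\le CNa^2\le Ca_0^2k^d$. Fano's inequality and $\|\hat S-S\|_{L_2(\gamma)}\le e^K\mathcal E$ finish the proof. ∎

## E PROOF OF THEOREM 3.4(i)

Labels are not used here, so let $n$ denote the number of feature vectors in $I$. Then $n/N\to\gamma(I)$ in probability. Conditionally on $n$, these vectors are independent with law $\mathbb P_I=\mathbb P_X(\cdot\mid I)$.

Put $d'=\max(d,4)$. Fix $\eta>0$ small and then $J>\max(s+3,1/\eta)$. Let $G$ be a smooth even kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,J$. All frequencies $k,l$ are powers of two that tend to infinity. With $G_k=k^dG(k\,\cdot)$ and $p_\gamma$ the Gaussian density, set
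$$q_k=1+G_k*(q-1),\qquad\hat q_k=1-G_k*\mathbb 1_I+\frac{\gamma(I)}n\sum_{i=1}^n\frac{G_k(\cdot-X_i)}{p_\gamma(X_i)} .$$
Then $\hat q_k=q_k+n^{-1}\sum_ie_i$, with independent centered $e_i$.

Call an event *negligible* if its probability decays faster than every power of $n$. We set the statistics below to zero whenever the estimate at which $\Psi$ or $D^2\Psi$ is evaluated is not a base, for a sufficiently large fixed constant.

**Part 1: Approximation and concentration.** The vanishing moments give
$$\|\nabla^pH_\sigma(q_{2l}-q_l)\|_\infty\le C\min(l^{p-s},\,l^{-s-2}\sigma^{-p-2}).$$
The second bound uses $\|\nabla^pH_\sigma(q-1)\|_{C^{s+2}}\le C\sigma^{-p-2}$. Thus $\|q_{2l}-q_l\|_{(l)}\le Cl^{-s}$. Summing with (13), for $l\le l'\le k$,
$$|q-q_l|_-\le Cl^{-s-1},\qquad\|q_{l'}-q_l\|_{(k)}\le Ck^2l^{-s-2}.\tag{17}$$
Convex combinations of the $q_l$ with $l\le k$ are $k$-bases, since $q\in C^{s_0}$.

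If $k^{d'}\le n^{1-\eta}$, then outside a negligible event
$$\|\hat q_k-q_k\|_{(k)}\le C(k^{d'}/n)^{1/2}\log n.\tag{18}$$
Indeed, $\nabla^pH_\sigma G_k$ has $L_1$ norm at most $C\bar\sigma^{-p}$ and supremum at most $C\bar\sigma^{-p-d}$. Bernstein's inequality bounds $|\nabla^pH_\sigma(\hat q_k-q_k)(y)|$ by $C\bar\sigma^{-p}(n\bar\sigma^d)^{-1/2}\log n$ with probability $1-Ce^{-c_0\log^2n}$. A polynomially fine grid makes this uniform over $\sigma\le1$ and $|y|\le n$. Gaussian decay covers $|y|>n$. The same kernel bounds give $\|e_i\|_{(k)}\le Ck^{d'}$.

**Part 2: Smoothing bias.** Let $l\asymp kn^{-\eta}$ and $k'\ge k$. By the last claim of Lemma C.1(b) and the vanishing moments,
$$D\Psi(q_l)[q-q_{k'}]=\frac1{\gamma(q_l)}\int(q-1)\{\varphi_{q_l}p_\gamma-G_{k'}*(\varphi_{q_l}p_\gamma)\}\,dx=O((l/k')^J)=o(n^{-1/2}).\tag{19}$$
Expanding both $\Psi(q)$ and $\Psi(q_k)$ at $q_l$ by Lemma C.1(a) yields
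$$\Psi(q)-\Psi(q_k)=O\big((kn^{-\eta})^{-2(s+1)}\big)+o(n^{-1/2}).\tag{20}$$

**Part 3: A jackknife estimator.** Let $k_1\asymp n^{1/d'-\eta}$, and write $\hat q$ for $\hat q_{k_1}$ computed from $n'\asymp n$ points. We first study its plug-in mean and variance.

*Mean.* Expand $\Psi(\hat q)$ at $q_{k_1}$ to order $J-1$. By (18) and Lemma C.1(b), the expected remainder is $O(n^{-\eta J})$. Negligible events do not matter, because all terms are polynomially bounded. By multilinearity and $\mathbb Ee_i=0$, the expected Taylor term of order $i\ge1$ is a polynomial in $1/n'$ of degree less than $i$, with no constant term. Thus
$$\mathbb E\Psi(\hat q)=\Psi(q_{k_1})+\sum_{p=1}^{J-1}a_p\,n'^{-p}+o(n^{-1/2}),\tag{21}$$
where the $a_p$ do not depend on $n'$.

*Variance.* Put $R(\hat q)=\Psi(\hat q)-D\Psi(q)[\hat q-q_{k_1}]$, and let $\hat q^-=\hat q-e_1/n'$, which is independent of $X_1$. By (13), $|e_1|_-^2\le Ck_1^d$. Outside a negligible event determined by $\hat q^-$, Lemma C.1(a) gives
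$$R(\hat q)-R(\hat q^-)=\frac1{n'}\gamma(\psi e_1)+O(k_1^d/n^2),\qquad\psi=\frac{\varphi_{\hat q^-}}{\gamma(\hat q^-)}-\varphi_q ,$$
with $\|\psi\|_{L_2(\gamma)}=o(1)$. Young's inequality gives $\mathbb E[\gamma(\psi e_1)^2\mid\hat q^-]\le C\|\psi\|_{L_2(\gamma)}^2$. The Efron–Stein inequality now yields $\mathbb VR(\hat q)=o(1/n)$.

*Aggregation.* For $i=1,\dots,J$, let $\bar\Psi_i$ be the average of $\Psi(\hat q)$ over all subsamples of size $n_i=\lfloor n/i\rfloor$. Choose weights with $\sum_iw_i=1$ and $\sum_iw_i(n/n_i)^p=0$ for $1\le p<J$. This Vandermonde system has a bounded solution, since $n/n_i\to i$.

Put $\tilde\phi_1=\sum_iw_i\bar\Psi_i$. The weights cancel the sum in (21), and averaging does not increase the variance of $R$. Therefore
$$\tilde\phi_1=\Psi(q_{k_1})+\gamma(I)(\mathbb P_n-\mathbb P_I)\{G_{k_1}*(\varphi_qp_\gamma)/p_\gamma\}+o_{\mathbb P}(n^{-1/2}).$$
The function in braces tends to $\varphi_q$ in $L_2(I)$. This convergence is uniform in $q$, because $\{\varphi_q:q\in\mathcal Q_s\}$ is precompact by Lemma C.1(a). Hence
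$$\tilde\phi_1=\Psi(q_{k_1})+\mathbb P_N\varphi_I+o_{\mathbb P}(N^{-1/2}).\tag{22}$$
If $s>d/4-1$, then $2(s+1)/d'>1/2$. For small $\eta$, (20) and (22) prove the expansion.

**Part 4: Higher frequencies.** Now let $d\ge24$ and $d/4-2<s\le d/4-1$. Put
$$k_0\asymp n^{1/(2s+d)},\qquad l_1\asymp k_1n^{-\eta},\qquad k_2\asymp n^{1/(d-4)-\eta}.$$
For small $\eta$ we have $k_0\le l_1\le k_1\le k_2$. Since $2(s+1)/(d-4)>1/2$, (20) gives $\Psi(q)-\Psi(q_{k_2})=o(n^{-1/2})$. It remains to estimate $\Psi(q_{k_2})-\Psi(q_{k_1})$ with error $o_{\mathbb P}(n^{-1/2})$.

Let $\delta_i=q_{k_i}-q_{l_1}$ for $i=1,2$. Expand both values at $q_{l_1}$. By (19), the linear terms agree up to $o(n^{-1/2})$, so
$$\Psi(q_{k_2})-\Psi(q_{k_1})=\tfrac12D^2\Psi(\theta_2)[\delta_2,\delta_2]-\tfrac12D^2\Psi(\theta_1)[\delta_1,\delta_1]+o(n^{-1/2}),\tag{23}$$
with $\theta_i$ between $q_{l_1}$ and $q_{k_i}$.

Split the data into thirds. Let $\tilde q=\hat q_{k_0}$ be computed from the first third, and put $\mathsf B=D^2\Psi(\tilde q)$. By (13), (17) and (18), outside a negligible event,
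$$\|\tilde q-\theta_i\|_{(k_2)}\le Ck_2^2k_0^{-s-2}\log n\to0,\qquad\|\delta_i\|_{(k_2)}\le C .$$
Here we used $(s+2)/(2s+d)>d/(6d-16)>2/(d-4)$.

Let $u$ be $\tilde q-\theta_i$ normalized in $\|\cdot\|_{(k_2)}$, and put $F(\tau)=D^2\Psi(\theta_i+\tau u)[\delta_i,\delta_i]$. On a fixed interval around zero, Lemma C.1(b) gives $|F|\le Cl_1^{-2(s+1)}$ and $|F^{(J)}|\le C$. The Landau–Kolmogorov inequality on that interval states that
$$\|F'\|_\infty\le C\big(\|F\|_\infty+\|F\|_\infty^{1-1/J}\|F^{(J)}\|_\infty^{1/J}\big).$$
Replacing $D^2\Psi(\theta_i)$ with $\mathsf B$ in (23) therefore costs at most $Cl_1^{-2(s+1)(1-1/J)}k_2^2k_0^{-s-2}\log n$. As $\eta\to0$, the exponent of $1/n$ in this bound tends to
$$\frac{2(s+1)}d+\frac{s+2}{2s+d}-\frac2{d-4}\ >\ \frac12+\frac d{6d-16}-\frac2d-\frac2{d-4}\ >\ \frac12 .$$
The last inequality is checked directly for $d=24,25,26$. For $d\ge27$, it follows from $2/d+2/(d-4)<1/6$. The replacement thus costs $o(n^{-1/2})$ when $\eta$ is small.

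**Part 5: Estimating the quadratic terms.** Compute $\hat q_{k_i}-\hat q_{l_1}$ on each of the two remaining thirds, and call the results $\hat\delta_i'$ and $\hat\delta_i''$. Given $\tilde q$, the statistic $\mathsf B[\hat\delta_i',\hat\delta_i'']$ is unbiased for $\mathsf B[\delta_i,\delta_i]$.

Let $F_l=G_{2l}-G_l$. Its moments of order at most one vanish, so $F_1$ is a sum of second derivatives of functions in $C_c^\infty$. Applying (12) to both representations and then using (11) gives
$$|F_l*u|_-\le Cl^{-1}\|u\|_{L_2(dx)},\qquad|F_l(\cdot-x)|_-\le Cl^{d/2-1}.$$
By duality and the Hessian bound of Lemma C.1(b),
$$\big\|x\mapsto\mathsf B[\Delta,F_l(\cdot-x)]\big\|_{L_2(I)}\le Cl^{-1}|\Delta|_-.\tag{24}$$

Write $G_{k_i}-G_{l_1}$ as a dyadic sum of the $F_l$, and take the Hoeffding decomposition of $\mathsf B[\hat\delta_i',\hat\delta_i'']$. By (24), its linear terms have variance at most $Cn^{-1}|\delta_i|_-^2=o(1/n)$. For the degenerate term, apply (24) in the argument with the higher frequency. Its standard deviation is at most
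$$\frac Cn\sum_{l\le l'\le k_2}l^{d/2-1}l'^{-1}\le\frac Cn\,k_2^{d/2-2}=o(n^{-1/2}).$$
By (22) and (23), the estimator
$$\tilde\phi=\tilde\phi_1+\tfrac12\mathsf B[\hat\delta_2',\hat\delta_2'']-\tfrac12\mathsf B[\hat\delta_1',\hat\delta_1'']$$
has the stated expansion. All the bounds used are uniform over $\mathcal Q_s$.

**Part 6: Efficiency.** Suppose the two inequalities defining $\mathcal Q_s$ are strict at $q$. Then the model contains the paths $q+\tau\Delta$ with $\Delta$ smooth, supported in the interior of $I$, and $\gamma(\Delta)=0$. Their scores are dense among the mean-zero functions of $X$ that vanish outside $I$, and every feature score lies in that space.

By Lemma C.1(a), $\varphi_2$ represents the derivative along these paths. Changes in the law of $Y$ given $X$ that preserve $r$ leave $\phi$ fixed. The projection of $\varphi_2$ onto the tangent space is $\varphi_I$, which is therefore the efficient influence function. ∎
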